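# WHAT THE EXPONENTIAL COSTS: DEPTH, WIDTH, AND COUNTING WITH HARD ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two softmax layers of width four decide whether $\#a>\#c\,e^{\#b/(n+1)}$. Without positional encodings or masking, no fixed averaging hard-attention transformer (AHAT) does. This separation leaves open how large an AHAT must be at a given length $n$. We prove that $L$ layers need width at least $n^{\gamma/L^3}/(2L)$, for an absolute $\gamma>0$, even with real parameters chosen for that length. The cubic exponent is optimal: uniform attention of width $O(L^2)\,n^{O(1/L^3)}$ is exact at almost all lengths. If a fraction $\varepsilon\ge 6/n$ of the count triples may be misclassified, both bounds hold at every length with $1/\varepsilon$ in place of $n$. A lower bound $n^{\Omega(1/L^3)}$ holds for every softmax counting property that is not semialgebraic up to a vanishing fraction of count vectors. Conversely, for each $\alpha>0$, every softmax counting property has exact AHATs of constant depth and width $O(n^\alpha)$. With positional encodings, one fixed AHAT suffices. Finally, at almost all lengths, a polynomial replacement of degree $O(\log n/\log\log n)$ preserves all decisions of the two-layer network, matching the known lower bound.

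## 1 Introduction

A separation between attention models shows that some network cannot be replaced at all lengths at once. It does not show how much larger a replacement must be at a given length. For counting properties, the qualitative comparison of softmax and hard attention is known. Sälzer et al. (2026) proved that unmasked AHATs without positional encodings recognize exactly the semialgebraic counting properties. Anonymous (2027, Theorem 1) proved that softmax recognizes more. If $x,y,z$ count the letters $a,b,c$ and $n=x+y+z$, then two softmax layers of width four decide the nonsemialgebraic property

$$x>z\exp\left(\frac{y}{n+1}\right).\tag{1}$$

That proof passes to a limit and yields no rate. The same paper gives a degree lower bound, but only for polynomial substitution inside the original architecture.

We determine the depth–width tradeoff for (1) over all such AHATs, up to constants in the exponent. At fixed sufficiently large depth $L$, the least width is $n^{\Theta(1/L^3)}$ for almost all $n$. The lower bound holds at every length and tolerates errors. Thus a softmax network of constant size can force polynomial width on hard attention of any constant depth. We then show how general this cost is, and what limits it.

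**Contributions.**

- **A sharp quantitative separation.** Deciding (1) with error fraction $\varepsilon$ at depth $L$ and width $W$ requires $L^3\log(2LW)=\Omega\big(\log\frac1{\varepsilon+1/n}\big)$. Uniform attention attains the cubic exponent (Theorem 1).
- **A dichotomy for softmax counting.** Every softmax counting property is semialgebraic up to a vanishing fraction of count vectors, or requires hard-attention width $n^{\Omega(1/L^3)}$ (Theorem 2).
- **The limit of the separation.** No softmax counting property forces a width exponent bounded away from zero at all constant depths. Positional encodings remove the separation altogether (Theorem 3).
- **The degree for exact decisions.** Anonymous (2027) asked whether replacement degree $O(\log n/\log\log n)$ suffices. It does at almost all lengths, and its square suffices at all lengths (Theorem 4).

## 2 Setting

A word of length $n\ge1$ over $m\ge2$ letters is followed by one end marker. Put $N=n+1$. The letters and the marker are the *types*, and each has an embedding. All networks are unmasked and use exact real arithmetic. They have no positional encodings, except in Theorem 3(b).

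A head has affine queries, keys and values, and inner-product scores. A *softmax* head averages the values with weights proportional to the exponentiated scores. A *hard* head averages the values at the positions of maximal score. A head is *uniform* if all scores are zero. If $g_i$ lists the state and head outputs at position $i$, a layer returns

$$A(g_i)+B\,\mathrm{ReLU}(A'(g_i)),$$

with $A,A'$ affine and $B$ linear. The network accepts when an affine readout at the marker is positive. An AHAT has only hard heads.

The *depth* $L$ is the number of layers. A feed-forward block with several hidden layers counts as several layers, so the affine/ReLU networks of Anonymous (2027) are all included. The *width* $W$ bounds the state and head dimensions and the numbers of heads and ReLUs per layer. A *softmax counting property* is the language of one fixed softmax network. A counting property is *semialgebraic* if it is a finite Boolean combination of real polynomial inequalities in the counts.

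We use two standard facts. First, positions of equal type have equal states (Sälzer et al., 2026, Proposition 4.1). The computation is therefore a recursion on $m+1$ states, weighted by any *masses* $\mu_\tau$ proportional to the type counts. This recursion also makes sense for real masses. Second, $s$ polynomials of degree at most $D$ in a fixed number $k$ of variables realize $O((sD)^k)$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Pollack & Roy, 1993).

"Almost all lengths" means a set of natural density one.

## 3 Hard attention needs polynomial width

### 3.1 A cubic law for the exponential property

Let $W_L(n)$ be the least width of an AHAT of depth at most $L$ that decides (1) on all words of length $n$. Its real parameters may depend on $n$. Let $W_L(n,\varepsilon)$ be the least width when a fraction $\varepsilon$ of the $(n-1)(n-2)/2$ positive count triples may be misclassified.

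**Theorem 1 (Depth and width needed to replace softmax).** *There are absolute constants $\gamma,C>0$ and a set $\mathcal G$ of lengths of density one such that the following hold for $n\ge3$.*

*(a) For every $L\ge1$ and $0\le\varepsilon\le1/2$,*

$$W_L(n,\varepsilon)\ge\frac1{2L}\left(\varepsilon+\frac1n\right)^{-\gamma/L^3}.\qquad\text{In particular,}\quad W_L(n)\ge\frac{n^{\gamma/L^3}}{2L}.$$

*(b) For every $L\ge28$,*

$$\begin{aligned}W_L(n,\varepsilon)&\le CL^2\,\varepsilon^{-C/L^3}&&\text{if }6/n\le\varepsilon\le1/2,\\ W_L(n)&\le CL^2\,n^{C/L^3}&&\text{if }n\in\mathcal G,\\ W_L(n)&\le CL^2\,n^{C/L^{3/2}}&&\text{for every }n.\end{aligned}$$

*The upper bounds use rational parameters and one uniform head per layer.*

The earlier separation from AHAT follows by fixing $L$ and $W$ and letting $n$ grow. Here the depth may grow too. For example, at width $\log n$ the least depth is $\Theta((\log n/\log\log n)^{1/3})$ for $n\in\mathcal G$.

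**Why the exponent is cubic.** Put $u=y/N$ and $Y=x/z$, so that the boundary of (1) is $Y=e^u$. A hard head divides by the total mass of a set of types, and there are only fifteen nonempty sets. Hence an AHAT tests polynomials of degree $O(L)$, however many heads it has. It can use $(2LW)^{O(L)}$ of them in total.

A polynomial of degree $O(L)$ in two variables has $O(L^2)$ coefficients. We show that its zero set can follow the exponential along an arc of length $h$ only to accuracy $(h/2L)^{O(L^2)}$. One test must serve a fraction $(2LW)^{-O(L)}$ of the boundary. The best possible accuracy is therefore $(2LW)^{-O(L^3)}$. Appendix A carries out this argument on the integer grid.

**How uniform attention attains it.** In $O(L)$ layers, the network extracts $\Theta(L)$ digits of $u$ in a large base $B$. The addition law of the exponential reduces the comparison to an interval of length $B^{-\Theta(L)}$. A Taylor polynomial would now give only accuracy $B^{-\Theta(L^2)}$. We instead test the sign of a Hermite–Padé polynomial in *both* $u$ and $Y$, which has contact of order $\Theta(L^2)$ with the curve. A positivity argument shows that its other branches cause no errors (Appendix B). Exact decisions also require control of triples extremely close to the boundary. Appendix C shows that almost no length has one.

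### 3.2 Which softmax properties are expensive?

Call a counting property *almost semialgebraic* if some semialgebraic property agrees with it on all but an $o(1)$ fraction of the count vectors of length $n$.

**Theorem 2 (A dichotomy for softmax counting).** *Suppose a softmax counting property, over any alphabet, is not almost semialgebraic. Then there is $\gamma'>0$ such that, for every $L$ and all sufficiently large $n$, any depth-$L$ AHAT deciding it at length $n$ has width at least $n^{\gamma'/L^3}$.*

The limiting decision boundary of a softmax network consists of finitely many analytic pieces. If every piece of codimension one is algebraic, the property is almost semialgebraic. Otherwise, a planar section of a nonalgebraic piece plays the role of the exponential curve (Appendix D).

## 4 Positional encodings as a substitute for the exponential

The exponent in Theorem 1 tends to zero with depth. This is unavoidable, whichever softmax property is chosen. Following Sälzer et al. (2026), a *positional encoding* adds to each embedding an arbitrary vector depending on the position and the length.

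**Theorem 3 (Exact simulation of softmax counting).** *Fix a softmax counting property, allowing arbitrary real parameters.*

*(a) For every $\alpha>0$ there is $L$ such that, at every length $n$, a rational uniform-attention network of depth $L$ and width $O(n^\alpha)$ decides it exactly.*

*(b) One fixed rational AHAT with a rational positional encoding recognizes it at all lengths.*

No margin is assumed. The softmax output may be zero or extremely small, so numerical approximation alone does not preserve its sign. Nor is (b) a table lookup: there are $\Theta(n^{m-1})$ count vectors and only $n+1$ positions.

We cover the decision boundary by few sets $\{|P|<1/2\}$, where $P$ is a polynomial of bounded degree taking integer values at all frequency vectors of length $n$. An input in such a set satisfies $P=0$, which lowers the dimension of the problem. Every other input can be located relative to the boundary by sign tests. Induction on dimension gives $O(n^\alpha)$ tests in all. They can be spread across the width or across the positions (Appendix E).

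## 5 What degree exact decisions require

Replacing the exponential in the two-layer network by a positive polynomial $P$ with $P(0)=1$ gives the rule $x>zP(y/N)$. Let $d(n)$ be the least degree for which this agrees with (1) on all positive triples of length $n$. Anonymous (2027, Theorem 5) proved $d(n)\ge(1-o(1))\log n/\log\log n$ and left the matching upper bound open.

**Theorem 4 (Degree sufficient for exact decisions).** *For $n\in\mathcal G$, $d(n)=\Theta(\log n/\log\log n)$. Over all lengths, $d(n)=O((\log n/\log\log n)^2)$.*

Taylor polynomials give both upper bounds. The second follows directly from an estimate of Nesterenko & Waldschmidt (1996). For the first, we divide one very good rational approximation to the exponential curve by another. Their estimate then forces the two approximations far apart, so few lengths admit one (Appendix C).

## 6 Related work

**Hard and soft attention.** The closest work is Anonymous (2027), which supplies property (1), its softmax network and the qualitative separation. The type reduction and the multiplication by frequencies are due to Sälzer et al. (2026). Yang et al. (2026) simulate hard attention by softmax, the direction opposite to Theorem 3.

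**Depth and approximation.** Layerwise counting of sign patterns and digit extraction go back to Bartlett et al. (1998). Yarotsky (2017) and Lai et al. (2026) study the depth and width needed to approximate function values by ReLU networks. That implicit curves of degree $d$ approximate arcs to order $\Theta(d^2)$ is known in geometric modelling (Dokken, 2001). Lemma 6 is a discrete variant of polynomial estimates on the exponential curve (Coman & Poletsky, 2003). The polynomials in Lemma 7 are those of Hermite and Mahler (Mahler, 1932). The convolutions used there are Pólya frequency functions, up to exponential factors (Schoenberg, 1951).

**Rational points.** Appendix E builds on the parametrization theorem of Pila & Wilkie (2006). Its auxiliary polynomials follow Wilkie (2015) and Habegger (2018), who count rational points on or near definable sets. We need to classify all grid points, on either side of the boundary. Kratsios et al. (2026) use o-minimality of transformers to study sample complexity. Lefèvre et al. (1998) use transcendence estimates to bound the precision needed for correct rounding.

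## 7 Conclusion

Softmax exceeds hard attention on counting properties by a polynomial amount of width at every constant depth. For property (1), the exponent has order $L^{-3}$. For every softmax counting property, the exponent tends to zero with depth, and positional encodings remove the cost.

For exact decisions, the matching upper bounds in Theorems 1 and 4 are proved only at almost all lengths. The encodings in Theorem 3 come from an existence proof. The lower bounds concern unmasked networks with affine/ReLU updates, and we leave causal hard attention open.

## REFERENCES

Anonymous. What the exponential adds: Softmax, hard attention, and exact counting. Submitted to *ICLR*, 2027.

P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

N. Bhardwaj and L. van den Dries. On the Pila–Wilkie theorem. *Expositiones Mathematicae*, 40, 2022. arXiv:2010.14046.

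E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 1988.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

S. Bochner and W. T. Martin. *Several Complex Variables*. Princeton University Press, 1948.

D. Coman and E. Poletsky. Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$. *Proc. AMS*, 131, 2003.

T. Dokken. Approximate implicitization. In *Mathematical Methods for Curves and Surfaces*, 2001.

P. Habegger. Diophantine approximations on definable sets. *Selecta Mathematica*, 24, 2018.

A. Kratsios, G. Cousins, H. Sáez de Ocáriz Borde, B. J. Kim, and S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097, 2026.

Y. Lai, D. Sun, and Y. Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589, 2026.

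V. Lefèvre, J.-M. Muller, and A. Tisserand. Toward correctly rounded transcendentals. *IEEE Trans. Computers*, 47, 1998.

K. Mahler. Zur Approximation der Exponentialfunktion und des Logarithmus. *J. Reine Angew. Math.*, 166, 1932.

Yu. Nesterenko and M. Waldschmidt. On the approximation of the values of exponential function and logarithm by algebraic numbers. *Mat. Zapiski*, 2, 1996. arXiv:math/0002047.

J. Pila and A. Wilkie. The rational points of a definable set. *Duke Math. J.*, 133, 2006.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316, 1993.

M. Sälzer, C. Köcher, A. Kozachinskiy, G. Zetzsche, and A. W. Lin. The counting power of transformers. In *ICLR*, 2026.

I. J. Schoenberg. On Pólya frequency functions I. *J. Analyse Math.*, 1, 1951.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 133, 1968.

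A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*, 9, 1996.

A. Wilkie. Rational points on definable sets. In *O-Minimality and Diophantine Geometry*. Cambridge University Press, 2015.

A. Yang, L. Strobl, D. Chiang, and D. Angluin. Simulating hard attention using soft attention. *TACL*, 14, 2026.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

## A The lower bound

### A.1 Hard attention makes few tests of low degree

**Lemma 5 (Polynomial tests).** *Suppose the masses are polynomials in two variables, of degree at most one in each, and are positive on $\Omega\subseteq\mathbb R^2$. The label of an AHAT of depth $L$ and width $W$ is determined on $\Omega$ by the signs of $S\le(2LW)^{O(L)}$ nonzero polynomials. Their degree in each variable is at most $D=2(2^{m+1}-1)L$. The implied constant depends only on $m$.*

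*Proof.* Let $\Delta=\prod_T\sum_{\tau\in T}\mu_\tau$, where $T$ ranges over the $r=2^{m+1}-1$ nonempty sets of types. Then $\Delta>0$ on $\Omega$.

Fix, for every type, the maximizing sets and ReLU branches in the first $\ell$ layers. Every state coordinate then has the form $P/\Delta^\ell$, with $P$ of degree at most $r\ell$ in each variable. Indeed, a head with maximizing set $T$ returns $\sum_T\mu_\tau v_\tau/\sum_T\mu_\tau$, whose denominator divides $\Delta$. The rest of the layer is affine.

Given the earlier choices, the next maximizing sets are determined by the signs of $O(W)$ score differences. These have the form $P/\Delta^{2\ell}$, with $P$ of degree at most $2r\ell$ in each variable. The next ReLU branches are then determined by $O(W)$ further signs. Including the readout, we obtain a decision tree with $2L+1$ rounds. Each node tests $O(W)$ polynomials and has $O((LW)^2)$ realizable outcomes. Collect the nonzero polynomials at all nodes. □

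### A.2 An algebraic curve cannot follow the exponential closely

**Lemma 6 (Contact at separated points).** *Let $P\ne0$ have degree at most $D\ge1$ in each of two variables. Put $M=(D+1)^2$ and $\Lambda=2MD$. Let $u_1<\dots<u_M$ have gaps at least $h$ and lie in an interval $I\subseteq[0,1]$ of length $1/(2\Lambda)$. If $P(u_i,Y_i)=0$ and $|Y_i-e^{u_i}|\le\eta\le1$ for all $i$, then*

$$1/\eta\le2\cdot16^D\,(2M\Lambda/h)^M.$$

*Proof.* Write $P=\sum_{j=0}^DA_j(u)Y^j$ and normalize so that $\max_{i,j}|A_j^{(i)}(u_1)|=1$. Put $f(u)=P(u,e^u)$. For $u\in I$ and $|Y|\le4$, we have $|A_j(u)|\le e$ and $|\partial_YP|\le eD^24^{D-1}\le16^D$. Thus $|f(u_i)|\le16^D\eta$.

*The derivatives of $f$ are small.* Let $R=\max_{k<M}\Lambda^{-k}\sup_I|f^{(k)}|$. The equation $\prod_{j=0}^D(\partial-j)^{D+1}f=0$ gives

$$\sup_I|f^{(M)}|\le R\big((\Lambda+D)^M-\Lambda^M\big)\le R\Lambda^M.$$

For $k<M$, the mean value theorem for divided differences gives $\xi\in I$ with

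$$|f^{(k)}(\xi)|=k!\,\big|f[u_1,\dots,u_{k+1}]\big|\le(2/h)^k16^D\eta.$$

Integrating $f^{(k+1)}$ from $\xi$ gives $\sup_I|f^{(k)}|\le(2/h)^k16^D\eta+\Lambda^kR/2$. Hence $R\le2(2/h)^M16^D\eta$.

*The derivatives of $f$ control its coefficients.* Put $B_j=\prod_{k\ne j}(\partial+j-k)^{D+1}A_j$. For $i\le D$,

$$e^{ju}B_j^{(i)}(u)=(\partial-j)^i\prod_{k\ne j}(\partial-k)^{D+1}f(u).$$

The operator on the right has order below $M$ and absolute coefficient sum at most $(D+1)^M$. So $|B_j^{(i)}(u_1)|\le(D+1)^M\Lambda^MR$.

On polynomials of degree at most $D$, the inverse of $\partial+\lambda$ is $\sum_{i=0}^D(-1)^i\lambda^{-i-1}\partial^i$. For $|\lambda|\ge1$, it has norm at most $D+1$ with respect to $\max_i|A^{(i)}(u_1)|$. Applying fewer than $M$ such inverses recovers $A_j$ from $B_j$. Therefore $1\le(D+1)^{2M}\Lambda^MR=(M\Lambda)^MR$. Substitute the bound on $R$. □

### A.3 Proof of Theorem 1(a)

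Fix an AHAT with error fraction at most $\varepsilon$, and put $\delta=\varepsilon+1/n$. With $q=1/N$, $u=y/N$ and $Y=x/z$, the counts $(x,y,z,1)$ are proportional to

$$\big((1-q-u)Y,\ \ u(1+Y),\ \ 1-q-u,\ \ q(1+Y)\big).$$

Apply Lemma 5 on $\Omega=(0,1-q)\times(0,\infty)$. It gives $S\ge1$ tests with $D=30L$. Take $M,\Lambda$ as in Lemma 6. We show that

$$\log(1/\delta)\le O\big(M\log(MS)\big).\tag{2}$$

The right side is $O(L^3\log(2LW))$, so (2) proves the theorem. We may assume $\delta\le1/(512\Lambda MS)$, since otherwise (2) is immediate. In particular, $N\ge512\Lambda MS$.

The interval $I=[1/4,\,1/4+1/(2\Lambda)]$ contains at least $N/(4\Lambda)$ points $y/N$. There are at most $\varepsilon N^2/2$ errors in total. Hence at least $N/(8\Lambda)$ of these values of $y$ carry at most $4\Lambda\varepsilon N$ errors each.

Fix such a $y$. Property (1) holds exactly when $z<z^*$, where $z^*=(n-y)/(1+e^u)\ge N/8$. Put $w=4\Lambda\delta N$, so that $4\Lambda\varepsilon N+4\le w\le N/128$. Every integer $z$ within $w$ of $z^*$ gives a positive triple with $z\ge N/16$. Each of $(z^*-w,z^*)$ and $(z^*,z^*+w)$ contains a correctly classified integer. At these two integers,

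$$|Y-e^u|=\frac{(n-y)|z-z^*|}{zz^*}\le\frac{128w}{N}=512\Lambda\delta=:\eta\le1.$$

Their labels differ, so one of the tests vanishes at a point $(u,Y)$ with $|Y-e^u|\le\eta$.

A single test does so for at least $N/(8\Lambda S)$ values of $y$. Taking every $\lfloor N/(8\Lambda SM)\rfloor$-th value gives $M$ points of $I$ with gaps at least $h=1/(16\Lambda SM)$. Lemma 6 now gives (2). □

## B The matching construction

### B.1 A polynomial sign test of quadratic order

**Lemma 7 (One-sided separator).** *For every even $d\ge4$ there are rational polynomials $A_0,\dots,A_d$ of degree below $d$ with the following property. For $0\le t\le1$ and $X,Z\ge0$, the form $Q(t,X,Z)=\sum_jA_j(t)X^jZ^{d-j}$ satisfies*

$$Q\ge0\ \text{ if }X\le Ze^t,\qquad Q<0\ \text{ if }X>Z\exp\big(t+t^{d^2}\big).$$

*Proof.* Expand $\prod_{j=0}^d(\zeta-j)^{-d}=\sum_{j=0}^d\sum_{k=1}^da_{jk}(\zeta-j)^{-k}$ in partial fractions. Put

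$$A_j(t)=\sum_{k=1}^d a_{jk}\frac{t^{k-1}}{(k-1)!},\qquad I_j(t)=\sum_{i\le j}A_i(t)e^{it}.$$

Let $g_i^\pm(s)=|s|^{d-1}e^{is}\mathbf 1\{\pm s>0\}/(d-1)!$. We claim that, for $t\ge0$,

$$I_j(t)=(g_0^+*\dots*g_j^+*g_{j+1}^-*\dots*g_d^-)(t)\ge0.\tag{3}$$

The bilateral Laplace transform of $g_i^+$ is $(\zeta-i)^{-d}$ for $\operatorname{Re}\zeta>i$. As $d$ is even, $g_i^-$ has the same transform for $\operatorname{Re}\zeta<i$. So the convolution has transform $\prod_i(\zeta-i)^{-d}$ on the strip $j<\operatorname{Re}\zeta<j+1$. By the partial fraction expansion, this is also the transform of the function equal to $I_j(t)$ for $t>0$ and to $-\sum_{i>j}A_i(t)e^{it}$ for $t<0$. Uniqueness of the transform and continuity give (3).

Put $\nu=d(d+1)-1\ge d^2\ge4d$. Using $1\le e^{is}\le e^{ds}$ for $s>0$ in (3), we get

$$I_d(t)\le\frac{e^dt^\nu}{\nu!},\qquad I_{d-1}(t)\ge\int_0^\infty\frac{s^{d^2-1}}{(d^2-1)!}\,\frac{s^{d-1}e^{-ds}}{(d-1)!}\,ds=\binom{\nu-1}{d-1}d^{-\nu}\ge d^{-\nu}.$$

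Consequently

$$\frac{I_d(t)}{I_{d-1}(t)}\le e^d\Big(\frac{ed}{\nu}\Big)^\nu t^\nu\le\Big(\frac{e^5}{256}\Big)^dt^{d^2}\le\tfrac12t^{d^2}.\tag{4}$$

With $V=Xe^{-t}$, summation by parts gives

$$Q=I_dV^d+(Z-V)\sum_{j<d}I_jV^jZ^{d-1-j}.$$

If $V\le Z$, then $Q\ge0$ by (3). If $V>Ze^s$ with $s=t^{d^2}\in[0,1]$, then $V-Z>V(1-e^{-s})\ge Vs/2$. Keeping only $j=d-1$ in the sum gives $Q<V^d(I_d-\frac s2I_{d-1})\le0$ by (4). □

### B.2 Implementation with uniform attention

**Proposition 8 (Deciding outside a thin band).** *Let $d\ge4$ be even and $0<\delta\le1$. For every $n$ there is a rational network with one uniform head per layer, depth at most $7d$ and width $O(d^2(2/\delta)^{1/d^3})$ that behaves as follows at length $n$. With $u=y/N$, it rejects if $x\le ze^u$ and accepts if $x>ze^{u+\delta}$.*

*Proof.* Every position retains its type indicators. There are finitely many inputs, so each intermediate value $v$ has a rational bound $|v|\le R$. One layer multiplies $v$ by a bit $\beta$:

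$$\beta v=\mathrm{ReLU}(v-R(1-\beta))-\mathrm{ReLU}(-v-R(1-\beta)).\tag{5}$$

If $v$ is the same at all positions, two layers multiply it by a letter frequency: apply (5) with that letter's indicator, then average. Put $B=\lceil(2/\delta)^{1/d^3}\rceil$. The first layer computes the frequencies, and four stages follow.

*Digits ($d$ layers).* Write $u=\sum_{i=1}^dk_iB^{-i}+t$ with $k_i\in\{0,\dots,B-1\}$ and $0\le t<B^{-d}$. All remainders and thresholds are multiples of $\theta=1/(NB^d)$. For such numbers, $\mathbf 1\{v\ge0\}=\mathrm{ReLU}(v/\theta+1)-\mathrm{ReLU}(v/\theta)$. One layer with $O(B)$ units therefore finds the bits $\beta_{ik}=\mathbf 1\{k_i=k\}$ for the next digit, and the next remainder. Store all these bits.

*Rescaling ($d$ layers).* Choose rationals $\rho_{ik}$ between $e^{-kB^{-i}-\delta/(2d)}$ and $e^{-kB^{-i}}$. Then $\rho=\prod_i\rho_{ik_i}$ satisfies

$$e^{t-u-\delta/2}\le\rho\le e^{t-u}.\tag{6}$$

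Start with $v_j=1$ for $0\le j\le d$. For $i=1,\dots,d$, replace $v_j$ by $\sum_k\rho_{ik}^j\beta_{ik}v_j$, using (5). This produces every $\rho^j$.

*Monomials ($2d$ layers).* Multiply by frequencies to obtain $w_j=(\rho x/N)^j(z/N)^{d-j}$, in parallel for all $j$.

*Coefficients ($2d$ layers).* Compute each $A_j(t)w_j$ by Horner's rule. Multiplication by $t$ takes two layers and $O(dB)$ units, because $tv=uv-\sum_{i,k}kB^{-i}\beta_{ik}v$.

The readout is $-Q(t,\rho x/N,z/N)$. The depth is at most $6d+1$ and the width is $O(d^2B)$. If $x\le ze^u$, then (6) gives $\rho x\le ze^t$. If $x>ze^{u+\delta}$, then $\rho x>ze^{t+\delta/2}$, while $t^{d^2}\le B^{-d^3}\le\delta/2$. Lemma 7 gives the required label in both cases. □

## C Near ties and exact decisions

### C.1 Near ties are sparse

The *height* of a reduced fraction is the larger absolute value of its numerator and denominator. Let $u,r$ be rationals of height at most $H$, where $H\ge3$ and $0<|u|\le1$. In this case, Theorem 1 of Nesterenko & Waldschmidt (1996) states that for every $E\ge e$,

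$$\log\frac1{|e^u-r|}\le\frac{211\,(\log H+\log\log H+2\log E+10)(\log H+2E|u|+6\log E)(3.3\log3+\log E)}{(\log E)^2}.$$

Take $E=e(\log H)/|u|$. Since $|u|\ge1/H$, there is an absolute $C_0\ge1$ with

$$\log\frac1{|e^u-r|}\le\frac{C_0(\log H)^2}{\log\big(e(\log H)/|u|\big)}.\tag{7}$$

**Lemma 9 (Spacing).** *Let $K\ge4$ and $T\ge3$. At most $2T^{32C_0/K}$ pairs of rationals $(u,r)$ of height at most $2T$ satisfy $0<u<1$ and $|e^u-r|<T^{-K}$.*

*Proof.* Two distinct such pairs have different first coordinates, because $2T^{-K}<1/(4T^2)$. Say $u>u'$. As $r'\ge1/2$,

$$|e^{u-u'}-r/r'|\le2(1+e)T^{-K}\le T^{-K/2}.$$

Both $u-u'$ and $r/r'$ have height at most $4T^2\le T^4$. By (7), $\log(1/(u-u'))\le(32C_0/K)\log T$. The first coordinates are thus spaced by at least $T^{-32C_0/K}$. □

Call a positive triple a *$K$-near tie* if $|x/z-e^{y/N}|<N^{-K}$. Put $K_0=64C_0$, and let $\mathcal G$ be the set of lengths with no $K_0$-near tie.

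**Lemma 10 (Almost no length has a near tie).** *The set $\mathcal G$ has density one.*

*Proof.* Let $X$ be large, and suppose $N\in[X,2X]$ admits a $K_0$-near tie. Put $u=y/N$ and $r=x/z$, and let $H\le N$ be the larger of their heights. By (7), $H\ge T_0:=\exp(\sqrt{\log X})$.

One pair $(u,r)$ arises from at most $2X/H$ values of $N$. Indeed, the denominator of $u$ divides $N$. Also, the sum of the numerator and denominator of $r$ divides $x+z=(1-u)N-1$, a positive integer below $2X$ that determines $N$. One of these two divisors is at least $H$.

The pairs with $T\le H<2T$ satisfy $|e^u-r|<T^{-K_0}$. By Lemma 9 there are at most $2\sqrt T$ of them, so they account for at most $4X/\sqrt T$ lengths. Summing over $T=2^iT_0$ gives $O(X/\sqrt{T_0})=o(X)$. □

### C.2 Proof of Theorem 1(b)

Apply Proposition 8 with $d$ the largest even integer at most $L/7$. Then $d\ge4$ and $d\ge L/14$. An error is always a false rejection with $z\ge1$ and $e^u<x/z\le e^{u+\delta}$.

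For fixed $y$, this confines $z$ to an interval of length at most $n\delta/4$, since $1/(1+e^u)$ is $\frac14$-Lipschitz. The error fraction is therefore at most $(n\delta/2+2)/(n-1)\le\delta+3/n$. Taking $\delta=\varepsilon/2$ proves the first bound.

Now take $\delta=N^{-K}/6$ with $K\ge4$. An error then satisfies $0<x/z-e^u<N^{-K}$. This is impossible for $y=0$, so every error is a $K$-near tie. Taking $K=K_0$ proves the second bound.

For the third, take $K=4L^{3/2}$. By Lemma 9 with $T=N$, there are at most $2N^{32C_0/K}$ errors. The integer $Ny+z$ identifies the triple and is linear in the frequencies. Three ReLUs in the first layer compute the indicator of any one of its values. Add a large multiple of the indicators of the errors to the output. The total width is $O(L^2)N^{O(K/L^3)}+O(N^{32C_0/K})$, as required. □

### C.3 Proof of Theorem 4

Let $P$ be the Taylor polynomial of the exponential of even degree $d$. It is positive, $P(0)=1$, and $0\le e^u-P(u)\le e/(d+1)!$ on $[0,1]$. It preserves every decision if $e/(d+1)!$ is smaller than every $|x/z-e^{y/N}|$.

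For $n\in\mathcal G$, it suffices that $\log((d+1)!)>1+K_0\log N$. For arbitrary $n\ge3$, by (7), it suffices that $\log((d+1)!)>1+C_0(\log N)^2/\log\log N$. Stirling's formula gives both upper bounds. The lower bound is the one quoted in Section 5. □

## D The dichotomy

This appendix proves Theorem 2. We use two classical results.

- A bounded semianalytic set is a finite disjoint union of connected analytic submanifolds, called strata. They can be chosen so that the frontier of each within the set consists of strata of smaller dimension (Łojasiewicz; see Bierstone & Milman, 1988, Section 2).
- A holomorphic function on a polydisc that is algebraic in each variable separately is algebraic (Bochner & Martin, 1948, Chapter IX).

### D.1 The limiting label

Put $k=m-1$. Let $\xi$ list the first $k$ counts divided by $n$, and let $U=\{\xi:\xi_i>0,\ \sum_i\xi_i<1\}$. Use letter masses $\xi_1,\dots,\xi_k,1-\sum_i\xi_i$ and marker mass $q=1/n$.

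For each of the finitely many choices of ReLU branches, all preactivations and the output are analytic near $\overline U\times[0,1]$, because the softmax denominators are positive there. The signs of these finitely many functions determine the label. Each nonzero one has the form $q^{e_i}(G_i(\xi)+O(q))$, uniformly on $\overline U$, with $G_i$ analytic and not identically zero.

Let $G=\prod_iG_i$ and $Z=U\cap\{G=0\}$. We obtain a locally constant function $\ell:U\setminus Z\to\{0,1\}$ and a constant $C_1$ such that

$$\text{the label at length }n\text{ equals }\ell(\xi)\text{ whenever }|G(\xi)|>C_1/n.\tag{8}$$

Stratify $Z$. Near a point of a stratum of dimension $k-1$, the set $Z$ coincides with that stratum and has two sides. Call the point a *jump* if $\ell$ differs on the two sides.

Suppose one nonzero polynomial $P$ vanishes on every stratum containing a jump. Then $\ell$ extends to a locally constant function on $U\setminus\{P=0\}$ with the strata of dimension at most $k-2$ removed. Removing these strata disconnects no component. So $\ell$ is constant, where defined, on each component of $U\setminus\{P=0\}$. These finitely many components are semialgebraic.

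The compact set $\partial U\cup(\overline U\cap\{GP=0\})$ has measure zero. The fraction of count vectors in a neighborhood shrinking to it therefore tends to zero. By (8), the property is almost semialgebraic, contrary to assumption.

### D.2 A nonalgebraic piece forces polynomial width

Some stratum with a jump is thus contained in no algebraic hypersurface. In particular, $k\ge2$. After permuting coordinates, near the jump $Z$ is a graph $\xi_k=g(\xi')$, where $\xi'=(\xi_1,\dots,\xi_{k-1})$. The analytic function $g$ is not algebraic, by the identity theorem on the stratum.

Write $G=(\xi_k-g)^r\widetilde G$, with $r\ge1$ and $\widetilde G$ not identically zero on the graph. Pass to a small box around a point of the graph, on which $|\widetilde G|$ is bounded below. By (8), for some constant $C_2$, the label in this box takes one value above $g+C_2n^{-1/r}$ and the other below $g-C_2n^{-1/r}$.

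For some index $i<k$ and every $D$, the Wronskian with respect to $\xi_i$ of the functions $\xi_i^ag^b$, $0\le a,b\le D$, is not identically zero. Otherwise, for each $i$ some such Wronskian would vanish on a complex polydisc. Analytic functions of one variable with zero Wronskian are linearly dependent. So $g$ would be algebraic in each variable separately, and hence algebraic. Say $i=1$.

Fix $L$, take $D$ from Lemma 5, and put $M=(D+1)^2$. Near a point where the Wronskian is nonzero, continuity gives a box $V$ and $c_L>0$ with the following property. For every $P$ of degree at most $D$ in each variable and with unit coefficient norm, some $j<M$ satisfies

$$\big|\partial_{\xi_1}^j\,[P(\xi_1,g(\xi'))]\big|\ge c_L\quad\text{throughout }V.\tag{9}$$

Take an AHAT that is exact at a large length $n$. Fix $\xi_2,\dots,\xi_{k-1}$ at multiples of $1/n$ in the ranges given by $V$. Lemma 5, in the variables $(\xi_1,\xi_k)$, gives $S$ tests. Scale each to unit norm.

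In the following estimates, constants may depend on $L$. For each of $\Omega(n)$ grid values of $\xi_1$, two grid points within $O(n^{-1/r})$ of the graph have different labels. Some test vanishes between them, so $|P(\xi_1,g(\xi'))|=O(n^{-1/r})$. A single test does this for $\Omega(n/S)$ grid values. Either $S=\Omega(n)$, or we can select $M$ of these values with gaps $\Omega(1/S)$. In the latter case, divided differences and (9) give $c_L=O(S^Mn^{-1/r})$. In both cases, $S=\Omega(n^{1/(rM)})$.

Finally, $S\le(2LW)^{C_3L}$ and $M\le C_3L^2$, where $C_3$ depends only on $m$. Hence $W\ge n^{\gamma'/L^3}$ for all large $n$, with $\gamma'=1/(2rC_3^2)$. □

## E Exact simulation of every softmax counting property

Here *definable* means first-order definable, with real parameters, in the real field with exponentiation. This structure is o-minimal (Wilkie, 1996). In particular, the members of a definable family of subsets of $\mathbb R$ have boundedly many boundary points. We use two further results.

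**Parametrization** (Pila & Wilkie, 2006; Bhardwaj & van den Dries, 2022, Theorem 1.3). Fix $r\ge1$ and a definable family of subsets of $[0,1]^m$ with empty interior. Each member is covered by the images of boundedly many $C^r$ maps $(0,1)^{m-1}\to\mathbb R^m$ whose partial derivatives of order at most $r$ are bounded by one.

**Thom's lemma** (Bochnak et al., 1998, Section 2.5). For a finite family of univariate polynomials closed under differentiation, the points with a given sign vector form an interval.

Thom's lemma has two consequences. First, a sign vector with $R=0\ne R'$ for some member $R$ occurs at no more than one point. Second, if two points have different sign vectors, those vectors alone determine their order. To see this, choose a member whose signs differ at the two points but all of whose derivatives have matching signs. Its first derivative has a constant nonzero sign between the points, so it is strictly monotone there, in a known direction.

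Write $\Gamma_N=\{0,1/N,\dots,1\}$.

### E.1 Covering a boundary by integer-valued polynomials

**Lemma 11 (Covering).** *Fix $m\ge2$, $\alpha>0$ and a definable family of subsets of $[0,1]^m$ with empty interior. For every member and every $N$, there are $O(N^\alpha)$ nonzero rational polynomials $P_j$ of bounded degree, integer-valued on $\Gamma_N^m$, such that the sets $\{|P_j|<1/2\}$ cover that member. The bounds are uniform over the family.*

*Proof.* Put $k=m-1$ and $A=\binom{D+m}m$. Let $r$ be the largest integer with $r^k\le A/2$. As $r/D\to\infty$ with $D$, we can fix $D$ so that $2kD/r\le\alpha$.

Take a $C^r$ parametrizing map $\phi$, a point $t_0\in(0,1)^k$ and an integer $H\ge1$. There are $(H+1)^A$ polynomials $R$ of degree at most $D$ with coefficients in $\{0,\dots,H\}$. For each, the derivatives of $R\circ\phi$ of order below $r$ at $t_0$ form a vector with at most $A/2$ entries, all $O(H)$. Split the range of each entry into $H^2$ equal parts. This gives at most $H^A$ boxes, so two of the vectors share a box.

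The difference of the two polynomials is a nonzero integer polynomial $R$. Its coefficients have size at most $H$, and the same derivatives are $O(1/H)$. Within distance $H^{-2/r}$ of $t_0$, Taylor's theorem gives

$$|R\circ\phi|\le O(1/H)+O(H)\cdot H^{-2}\le C_4/H.$$

Take $H=\lceil3C_4N^D\rceil$ and $P=N^DR$. Each map needs $O(H^{2k/r})=O(N^\alpha)$ base points $t_0$. □

### E.2 Few sign tests decide a definable set on a grid

**Lemma 12 (Sign tests on a grid).** *Fix $m\ge1$, $\alpha>0$ and a definable family of subsets of $[0,1]^m$. For every member $X$ and every $N$, there are $O(N^\alpha)$ rational polynomials of bounded degree whose signs determine membership in $X$ on $\Gamma_N^m$. The bounds are uniform over the family.*

*Proof.* We induct on $m$. For $m=1$, the grid points of $X$ form boundedly many runs, so linear tests suffice.

Let $m\ge2$ and write $p=(p',p_m)$. List the boundary points of the vertical fiber of $X$ over $p'$ in increasing order, and pad the list with zeros. This gives boundedly many uniformly definable functions $f_i:[0,1]^{m-1}\to[0,1]$. For fixed $p'$, membership in $X$ depends only on $\tau(p)=(\operatorname{sign}(p_m-f_i(p')))_i$.

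Apply Lemma 11 to the graphs of the $f_i$, obtaining $O(N^{\alpha/2})$ polynomials $P_j$. Let $\sigma_j(p)$ record the signs at $p$ of $P_j$, of $P_j\pm1/2$, and of all partial derivatives of $P_j$. Let $\pi_l$ delete coordinate $l$. For all indices and sign vectors, consider the sets

$$E_\tau=\pi_m\{p\in X:\tau(p)=\tau\},\qquad F_{ij\sigma}=\{p':\sigma_j(p',f_i(p'))=\sigma\},\qquad H_{jl\sigma}=\pi_l\{p\in X:\sigma_j(p)=\sigma\}.$$

These are $O(N^{\alpha/2})$ subsets of $[0,1]^{m-1}$. With the coefficients of $P_j$ as parameters, they belong to finitely many definable families independent of $N$. By induction, each is decided on $\Gamma_N^{m-1}$ by $O(N^{\alpha/2})$ tests.

Take all these tests, composed with the corresponding projections, together with the polynomials recorded in the $\sigma_j$. There are $O(N^\alpha)$ in total. We show that their signs determine whether a grid point $p$ lies in $X$.

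*Case 1: some $P_j(p)=0$.* Put $\sigma=\sigma_j(p)$. Since $P_j\ne0$, it has a derivative of least order that is nonzero at $p$. Thus $\sigma$ exhibits an index $l$ and a derivative $R$ of $P_j$, possibly $P_j$ itself, with $R(p)=0\ne\partial_lR(p)$. By Thom's lemma, no other point on the line through $p$ in direction $l$ has sign vector $\sigma$. Hence $p\in X$ exactly when $\pi_l(p)\in H_{jl\sigma}$, which the tests determine.

*Case 2: no $P_j(p)=0$.* By integrality, $|P_j(p)|\ge1$ for all $j$. Fix $i$. The tests for the sets $F_{ij\sigma}$ reveal $\sigma_j(p',f_i(p'))$ for every $j$. They therefore reveal a $j$ with $|P_j(p',f_i(p'))|<1/2$, which exists by the covering property. For this $j$, the points $p$ and $(p',f_i(p'))$ have different sign vectors, and these determine their order. So the tests determine $\tau(p)$. Finally, $p\in X$ exactly when $p'\in E_{\tau(p)}$. □

### E.3 Proof of Theorem 3

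Let $p$ list the letter counts divided by $N$. The marker has mass $1-\sum_ip_i>0$. The real vectors $p$ accepted by the type recursion form a definable set. Apply Lemma 12 to it with exponent $\alpha/m$.

Scale each test $P$ to be integer-valued on the grid, and replace it by the two tests $P\pm1/2$. We obtain $O(N^{\alpha/m})$ rational polynomials $P_j$ of bounded degree, with $|P_j|\ge1/2$ on the grid. The bits $b_j=\mathbf 1\{P_j(p)>0\}$ determine the label. By the bound on sign vectors, only $O(N^\alpha)$ bit vectors occur. A fixed uniform-attention network computes all the required monomials in $p$, using (5) with $R=1$ and averaging.

*(a)* One further layer computes $b_j=\mathrm{ReLU}(P_j+1/2)-\mathrm{ReLU}(P_j-1/2)$. The last layer has one unit $\mathrm{ReLU}(1-\|b-b^*\|_1)$ for each accepted bit vector $b^*$. The distance is affine in the bits $b$. Read out the sum of these units.

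*(b)* Take $\alpha=1$. Give each position a fixed number of slots. Choose this number so that, for every $N$, the total number $J$ of slots is at least the number of tests and at least the number of accepted bit vectors. Pad the list of tests to length $J$ with the constant $-1$. Assign to a bit vector $b$ the code $\kappa(b)=N^{-1}\sum_{j=1}^J2^{-j}b_j$. Distinct codes differ by at least $\theta=2^{-J}/N$.

In slot $j$, the positional encoding stores the coefficients of $P_j$, the numbers $2^{-j}$ and $\theta$, and a number $\kappa_j$. The $\kappa_j$ list the accepted codes, padded with $-1$.

Each of a position's slots uses one hard head. Its query is the coefficient vector of $P_j$. By (5), its key can be the monomial vector at the marker and zero elsewhere. Its value is the marker indicator. The marker then scores $P_j(p)\ne0$ and every other position scores zero, so the head returns $b_j$.

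Multiply each $b_j$ by $2^{-j}$ using (5), sum over slots, and average over positions. Every position now holds $\kappa(b)$. Compute $\mathrm{ReLU}(\theta-|\kappa(b)-\kappa_j|)$ in each slot, then sum and average again. The result is positive exactly when $\kappa(b)$ is an accepted code. All network parameters are rational and independent of $n$. □
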